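\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}

\def\Real{\mathbb{R}}
\def\IC{\mathcal{I}}
\def\WC{\mathcal{W}}
\def\Bp{B^{(p)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Optimal Starting Columns for\\ Subspace Iteration Based Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mizutani and Tanaka compute a rank-$k$ approximation to a matrix by selecting $k$ of its columns and applying $q$ steps of subspace iteration to them. When $q=0$, the squared Frobenius error of the best selection is known to be at most $k+1$ times that of the truncated singular value decomposition, and this factor is sharp. We ask what the sharp factor is when $q\ge1$.

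We show that it is the root $\gamma\ge1$ of
\[
 \gamma^{p}-\gamma^{p-1}=k\,\frac{(p-1)^{p-1}}{p^{p}},\qquad p=2q+1 .
\]
It is of order $k^{1/(2q+1)}$ and depends neither on the size of the matrix nor on a gap between singular values. A single column set achieves it for all $q$. In contrast, the set that is best for $q=0$ can stay at a factor close to $k$ for every $q$. We also give a deterministic selection rule that comes within $1+\epsilon$ of the sharp factor for all $q$ at once. For a $d\times m$ matrix and fixed $\epsilon$, it takes $O(dmk)$ operations, the same order as the successive projection algorithm. For the $L_2$ norm, we determine the sharp factor for every $q$ in terms of its value at $q=0$.
\end{abstract}

\section{Introduction}\label{Sec: intro}

Given $A\in\Real^{d\times m}$ and a positive integer $k<\rank(A)$, column subset selection looks for a set $\IC$ of $k$ indices such that the columns of the submatrix $A(\IC)$ span a good approximation to $A$. The benchmark is the top-$k$ truncated singular value decomposition (SVD) $A_k$.

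Mizutani and Tanaka \cite{MT18} use the selected columns as the start of an iteration. They obtain $\IC$ from the successive projection algorithm (SPA), compute an orthonormal basis $Q$ of the range of $(AA^\top)^qA(\IC)$, and return $QQ^\top A$. This replaces the SVD in a preconditioner for separable nonnegative matrix factorization. They prove that it is very accurate when $A$ is a slightly perturbed separable matrix, and they leave general matrices open.

To describe the scheme for an arbitrary $\IC$, we count multiplications by $A$ and $A^\top$ separately. Let
\[
 Y^{(1)}=A(\IC),\quad Y^{(2)}=A^\top Y^{(1)},\quad Y^{(3)}=AY^{(2)},\quad\ldots
\]
Writing $P_Y$ for the orthogonal projection onto $\range(Y)$, define
\[
 \Bp=\begin{cases}P_{Y^{(p)}}A&\mbox{if $p$ is odd},\\ AP_{Y^{(p)}}&\mbox{if $p$ is even}.\end{cases}
\]
The output in \cite{MT18} is $B^{(2q+1)}$. Even values of $p$ also arise. The matrix $Q^\top A$ that is passed to the preconditioner has row space $\range(Y^{(2q+2)})$, and $B^{(2)}$ is a truncated form of the QLP decomposition \cite{Ste99,DG17}.

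Our question concerns the limits of this scheme when the columns may be chosen freely.

\begin{prob}\label{Prob}
Given $k$ and $p$, find the smallest $\gamma$ such that every matrix $A$ has a set $\IC$ of $k$ indices with $\|A-\Bp\|_F^2\le\gamma\|A-A_k\|_F^2$. Find such a set at low cost.
\end{prob}

For $p=1$, the answer is $k+1$ \cite{DRVW06}. This does not settle the case $p\ge2$. Columns that are good for $p=1$ may span the wrong invariant subspace of $AA^\top$, and then iteration never improves them.

\subsection{Our Algorithms and Contributions}

Let $c_1=1$ and $c_p=(p-1)^{p-1}/p^p$ for $p\ge2$. For $t\ge0$, define $\gamma_p(t)$ as the unique root $\gamma\ge1$ of
\begin{equation}\label{Eq: gamma}
 \gamma^p-\gamma^{p-1}=c_p\,t .
\end{equation}

First, we prove that the constant in Problem~\ref{Prob} is exactly $\gamma_p(k)$, and that one set $\IC$ serves for all $p$ (Theorem~\ref{Theo: main}). For example,
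\[
 \gamma_1(k)=k+1,\qquad \gamma_2(k)=\frac{1+\sqrt{k+1}}2,\qquad \gamma_3(k)\sim\frac{(4k)^{1/3}}3\quad(k\to\infty).
\]
A single step of the iteration in \cite{MT18} brings the factor down to at most $2$ whenever $k\le27$. Table~\ref{Tab} lists more values.

\begin{table}[h]
\centering
\caption{The sharp factor $\gamma_p(k)$.}\label{Tab}
\begin{tabular}{r|rrrrr}
\toprule
$k$ & $p=1$ & $p=2$ & $p=3$ & $p=5$ & $p=21$\\
\midrule
10 & 11 & 2.16 & 1.59 & 1.29 & 1.06\\
100 & 101 & 5.52 & 2.84 & 1.79 & 1.14\\
1000 & 1001 & 16.32 & 5.65 & 2.65 & 1.24\\
\bottomrule
\end{tabular}
\end{table}

Second, we show that a deterministic rule achieves $(1+\epsilon)\gamma_p(k)$ for all $p$ in $O(dmk/\epsilon^4)$ operations (Theorem~\ref{Theo: fast}). The rule applies Osinsky's pivoting \cite{Osi23} to a Frequent Directions sketch \cite{GLPW16}. Both components are known, and our contribution is the analysis. The difficulty is that the columns are chosen from an approximate singular subspace, while the iteration is driven by the exact one.

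Third, we show that the same function governs the $L_2$ norm. If $\rho_p$ is the sharp factor for the squared $L_2$ error on matrices with $m$ columns, then $\rho_p=\gamma_p(\rho_1-1)$ (Theorem~\ref{Theo: spectral}).

Section~\ref{Sec: prelim} fixes notation, and Section~\ref{Sec: review} reviews earlier work. Section~\ref{Sec: results} states the algorithm and the theorems, which are proved in Section~\ref{Sec: analysis}. Section~\ref{Sec: summary} lists open questions. The study is theoretical and assumes exact arithmetic.

\section{Preliminaries}\label{Sec: prelim}

\subsection{Notation and Definitions}

We write $e_j$ for the $j$th unit vector, $e$ for the vector of ones, and $\oplus$ for the block diagonal sum. Let $K$ and $K'$ be symmetric. The relation $K\preceq K'$ means that $K'-K$ is positive semidefinite. Scalar functions act on $K$ through its eigenvalues. In particular, $K_+$ is obtained from $x_+=\max\{x,0\}$.

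We denote by $\nu(K,\theta)$ the number of eigenvalues of $K$ that are greater than $\theta$. Parts (a) to (c) below are the Courant--Fischer, Weyl and Cauchy interlacing theorems, and (d) is immediate.

\begin{lemm}\label{Lemm: count}
\begin{enumerate}[{\normalfont (a)}]
\item $\nu(K,\theta)$ is the largest dimension of a subspace on which $K-\theta I$ is positive definite.
\item $\nu(K+K',\theta+\theta')\le\nu(K,\theta)+\nu(K',\theta')$.
\item If $K'$ is the compression of $K$ to a subspace of codimension $j$, then $\nu(K',\theta)\le\nu(K,\theta)\le j+\nu(K',\theta)$.
\item If $K\succeq0$ and $s>0$, then $\int_0^\infty\nu(K,\theta^s)\,d\theta=\tr K^{1/s}$.
\end{enumerate}
\end{lemm}

\subsection{SVD and Low-Rank Approximations}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and write $A_k=U_k\Sigma_kV_k^\top$. Throughout, we set
\[
 S=AA^\top,\qquad \tau=\|A-A_k\|_F^2=\sum_{i>k}\sigma_i^2>0 .
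\]
The next lemma lets us treat odd and even $p$ together. We use the convention $S^0=I$.

\begin{lemm}\label{Lemm: residual}
Let $P$ be the orthogonal projection onto $\range(S^{(p-1)/2}A(\IC))$, and let
\[
 R=(I-P)S(I-P).
\]
Then $\|A-\Bp\|_F^2=\tr R$ and $\|A-\Bp\|_2^2=\|R\|_2$.
\end{lemm}
\begin{proof}
For odd $p$, we have $A-\Bp=(I-P)A$. Let $p$ be even. Take the polar decomposition $A=S^{1/2}O$ in which $OO^\top$ is the projection onto $\range(A)$. Then $Y^{(p)}=O^\top S^{(p-1)/2}A(\IC)$. Since $O^\top$ is an isometry on $\range(A)$, we get $P_{Y^{(p)}}=O^\top PO$ and $A-\Bp=S^{1/2}(I-P)O$. Hence
\[
 (A-\Bp)(A-\Bp)^\top=S^{1/2}(I-P)S^{1/2},
\]
which has the same eigenvalues as $R$.
\end{proof}

\section{Column Selection and Subspace Iteration}\label{Sec: review}

\subsection{Column Selection}

SPA repeatedly takes a column of largest norm and projects all columns onto its orthogonal complement; see \cite{GV14}. Deshpande, Rademacher, Vempala and Wang \cite{DRVW06} obtained the factor $k+1$ for $p=1$ by volume sampling, and showed that it is sharp. Guruswami and Sinop \cite{GS12} extended the bound to more than $k$ columns.

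Osinsky \cite{Osi23} reached the factor $k+1$ with Algorithm~\ref{Alg: ratio}, applied to $Z=V_k^\top$. It performs the projection step of SPA on $Z$, but chooses the pivot by a ratio of two norms.

\begin{algorithm}[h]
\caption{Ratio pivoting \cite{Osi23}}\label{Alg: ratio}
\smallskip
Input: $A\in\Real^{d\times m}$ and $Z\in\Real^{k\times m}$ with $ZZ^\top=I$\\
Output: An index set $\IC$
\begin{enumerate}[1:]
\item Set $D\leftarrow A-AZ^\top Z$, $W\leftarrow Z$ and $\IC\leftarrow\emptyset$.
\item Among the $j$ with $We_j\ne0$, take one that minimizes $\|De_j\|_2/\|We_j\|_2$. Set $z=We_j$, $x=De_j/\|z\|_2$ and $v=W^\top z/\|z\|_2$.
\item Update $D\leftarrow D-xv^\top$, $W\leftarrow W-zv^\top/\|z\|_2$ and $\IC\leftarrow\IC\cup\{j\}$.
\item Repeat Steps 2 and 3 until $|\IC|=k$.
\end{enumerate}
\end{algorithm}

Whenever $Z(\IC)$ is nonsingular, we write
\begin{equation}\label{Eq: E and X}
 E=A(I-Z^\top Z),\qquad X=E(\IC)Z(\IC)^{-1}.
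\end{equation}

\begin{lemm}\label{Lemm: ratio}
For the output $\IC$ of Algorithm~\ref{Alg: ratio}, the matrix $Z(\IC)$ is nonsingular, and
\begin{enumerate}[{\normalfont (a)}]
\item $\|X\|_F^2\le k\|E\|_F^2$,
\item $\tr\bigl((XX^\top)^{1/3}\bigr)\le3\bigl(2k^2\|E\|_F^2\bigr)^{1/3}$.
\end{enumerate}
\end{lemm}

Part (a) is due to Osinsky. Part (b) follows from the intermediate estimates in his proof, and it shows that only a few singular values of $X$ can be large. Both parts are proved in the Appendix.

To avoid computing $V_k$, we use Frequent Directions, which was introduced by Liberty.

\begin{theo}[Theorem 1.1 of \cite{GLPW16}, with the fast implementation given there]\label{Theo: FD}
Given $A$ and an integer $L>k$, Frequent Directions deterministically computes, in $O(dmL)$ operations, a matrix $C$ with $d$ rows and $O(L)$ columns such that
\[
 0\preceq S-CC^\top\preceq\frac{\tau}{L-k}\,I .
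\]
\end{theo}

\subsection{Subspace Iteration}

The earlier error bounds closest to Problem~\ref{Prob} fall into three groups.

\begin{itemize}
\item ({\it Bounds with a gap} \cite{Gu15,MT18,Sai19}) These involve powers of $\sigma_{k+1}/\sigma_k$. With $Z=V_k^\top$, Theorem~8 of \cite{Sai19} gives
\[
 \|A-B^{(2q+1)}\|_F^2\le\tau+(\sigma_{k+1}/\sigma_k)^{4q}\|X\|_F^2 .
\]
Combined with Lemma~\ref{Lemm: ratio}(a), it yields the factor $1+k(\sigma_{k+1}/\sigma_k)^{4q}$. The supremum of this factor over $A$ is $k+1$ for every $q$.

\item ({\it Bounds without a gap} \cite{RST09,HMT11,MM15,Lib16}) These treat random starts, and their iteration counts grow with the logarithm of the dimension. One can also apply \cite{DRVW06} to $S^qA$ and use the power scheme inequality of \cite{HMT11}. This gives a set, depending on $q$, with $\|A-B^{(2q+1)}\|_2^2\le(k+1)^{1/(2q+1)}\tau$. It suggests the right exponent, but it bounds only the largest singular value of the residual.

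\item ({\it Sharp constants} \cite{DRVW06,EW26}) For $q=0$, sharp Frobenius factors are known for $k$ columns \cite{DRVW06} and, by recent work of Epperly and Webber, for Gaussian starts \cite{EW26}. We are not aware of a sharp factor for column starts with any $p\ge2$.
\end{itemize}

\section{Optimal Starting Columns}\label{Sec: results}

Our main result answers the first part of Problem~\ref{Prob}.

\begin{theo}\label{Theo: main}
Let $k\ge1$.
\begin{enumerate}[{\normalfont (a)}]
\item Let $\rank(A)>k$, and let $\IC$ be the output of Algorithm~\ref{Alg: ratio} on $(A,V_k^\top)$. Then
\[
 \|A-\Bp\|_F^2\le\gamma_p(k)\,\|A-A_k\|_F^2\quad\mbox{for all }p\ge1 .
\]
\item For each $p\ge2$, there is a nonsingular $A\in\Real^{(k+1)\times(k+1)}$ such that every set of $k$ indices has $\|A-\Bp\|_F^2\ge\gamma_p(k)\|A-A_k\|_F^2$. For $p=1$, the same holds with any factor smaller than $\gamma_1(k)$.
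\end{enumerate}
\end{theo}

The size of the constant is given by
\[
 \tfrac12\,k^{1/p}\le\gamma_p(k)\le(k+1)^{1/p}.
\]
The lower bound follows from $\gamma^p\ge c_pk$ and $c_p\ge2^{-p}$. The upper bound follows from $\gamma^p-1\le p\gamma^{p-1}(\gamma-1)=pc_pk\le k$.

Theorem~\ref{Theo: main}(a) needs the SVD of $A$. Algorithm~\ref{Alg: fast} works with a sketch instead. It does not take $p$ as input.

\begin{algorithm}[h]
\caption{Selection of starting columns}\label{Alg: fast}
\smallskip
Input: $A\in\Real^{d\times m}$, an integer $k$ with $0<k<\rank(A)$, and $0<\epsilon\le1$\\
Output: An index set $\IC$
\begin{enumerate}[1:]
\item Set $\delta=\epsilon/20$ and $L=k+\lceil k/\delta^4\rceil$. If $L<\min\{d,m\}$, compute the matrix $C$ of Theorem~\ref{Theo: FD}. Otherwise, set $C=A$.
\item Let $U_1\in\Real^{d\times k}$ consist of orthonormal eigenvectors for the $k$ largest eigenvalues of $CC^\top$.
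\item Compute $Z\in\Real^{k\times m}$ with $ZZ^\top=I$ whose row space contains that of $U_1^\top A$.
\item Return the output of Algorithm~\ref{Alg: ratio} on $(A,Z)$.
\end{enumerate}
\end{algorithm}

\begin{theo}\label{Theo: fast}
Algorithm~\ref{Alg: fast} takes $O(dmk/\epsilon^4)$ operations, and its output satisfies
\[
 \|A-\Bp\|_F^2\le(1+\epsilon)\,\gamma_p(k)\,\|A-A_k\|_F^2\quad\mbox{for all }p\ge1 .
\]
\end{theo}

\begin{remark}
The matrix $U_1U_1^\top A$ is already a nearly optimal approximation in the Frobenius norm. Thus Theorem~\ref{Theo: fast} is a statement about the cost of finding starting columns, and it does not give a faster method for unconstrained low-rank approximation. We have not optimized the constants or the dependence on $\epsilon$.
\end{remark}

The analysis in \cite{MT18} uses the $L_2$ norm. In that norm the sharp factor depends on $m$. For $m>k$, define
\[
 \rho_p(m,k)=\sup_A\ \min_{|\IC|=k}\frac{\|A-\Bp\|_2^2}{\sigma_{k+1}^2},
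\]
where $A$ ranges over all matrices with $m$ columns and rank greater than $k$. Define $t_{m,k}$ by
\[
 \frac1{1+t_{m,k}}=\min_{Z\in\Real^{k\times m},\ ZZ^\top=I}\ \max_{|\IC|=k}\ \sigma_{\min}(Z(\IC))^2 .
\]
This extremal problem goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ97}, who proved $t_{m,k}\le k(m-k)$. The choice $Z=I_{k-1}\oplus e^\top/\sqrt{m-k+1}$ gives $t_{m,k}\ge m-k$. Its use in lower bounds for $p=1$ is known; see \cite{Osi23b}.

\begin{theo}\label{Theo: spectral}
For all $m>k$ and $p\ge1$, we have $\rho_p(m,k)=\gamma_p(t_{m,k})$. In particular, $\rho_p(m,k)=\gamma_p(\rho_1(m,k)-1)$.
\end{theo}

The choice of selection rule matters. Corollary~1 of \cite{MT18} points to maximizing $\sigma_{\min}(A(\IC))$. Other natural rules maximize the volume or minimize the error at $p=1$. None of these is guaranteed to benefit from iteration.

\begin{prop}\label{Prop: rules}
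\begin{enumerate}[{\normalfont (a)}]
\item Let $1<s<k$. There is a matrix for which the unique set that minimizes $\|A-B^{(1)}\|_F$ also maximizes the volume, and has $\|A-\Bp\|_F^2=s\tau$ for all $p$.
\item Let $1<s<m-k$. There is a nonnegative matrix with $m$ columns for which the unique set that maximizes $\sigma_{\min}(A(\IC))$ is also the output of SPA, and has $\|A-\Bp\|_F^2=s\tau$ for all $p$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $v=e/\sqrt k\in\Real^k$ and $x>s$, and take
\[
 A=\bigl(\sqrt x\,(I-vv^\top)+vv^\top\bigr)\oplus\sqrt s .
\]
Then $\tau=1$. The first $k$ columns span an invariant subspace of $S$, so their squared error is $s$ for every $p$. If a column $j\le k$ is omitted instead, the squared error at $p=1$ is $1/(S^{-1})_{jj}=xk/(x+k-1)$. This exceeds $s$ for large $x$. Finally, the volume of $k$ columns times their error at $p=1$ equals $|\det A|$, so the best set also has the largest volume.

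(b) Take $A=\sqrt m\,I_{k-1}\oplus1\oplus\sqrt{s/(m-k)}\,e^\top$ with $e\in\Real^{m-k}$. Again $\tau=1$. The first $k$ columns are orthogonal and have norm at least $1$, while the others have norm less than $1$. Both rules therefore select the first $k$ columns. These span an invariant subspace of $S$ and have squared error $s$.
\end{proof}

\section{Rank-$k$ Approximations from Starting Columns}\label{Sec: analysis}

\subsection{Computational Cost of Algorithm~\ref{Alg: fast}}\label{Subsec: cost}

As usual, we charge $O(n_1n_2\min\{n_1,n_2\})$ operations for the thin SVD of an $n_1\times n_2$ matrix. Steps 1 and 2 then take $O(dmL)$ operations in both branches of Step 1. Step 3 is a matrix product followed by a QR factorization, and takes $O(dmk)$. Algorithm~\ref{Alg: ratio} spends $O(dmk)$ on its first step and $O(dm)$ on each of its $k$ rounds. The total is $O(dmL)=O(dmk/\epsilon^4)$.

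\subsection{Removing the Powers from the Error}

The main step of the analysis replaces the powers of $S$ by a piecewise linear function of $S$. The two slopes are chosen so that nothing is lost on the worst matrix.

\begin{lemm}\label{Lemm: scalar}
Let $p\ge1$ and $t\ge0$.
\begin{enumerate}[{\normalfont (a)}]
\item We have
\[
 \gamma_p(t)=\sup_{x\ge1}\frac{x^p+tx}{x^p+t}.
\]
For $p\ge2$, the supremum is attained at $x=p\gamma_p(t)/(p-1)$.
\item There are numbers $a\ge1\ge b>0$ and $\kappa>0$ with $a+bt=\gamma_p(t)$ such that the function
\begin{equation}\label{Eq: h}
 h_\theta(\lambda)=\min\{b\lambda,\ a\lambda-\theta\}=b\lambda-\bigl(\theta-(a-b)\lambda\bigr)_+
\end{equation}
satisfies $\theta^{p-1}(\lambda-\theta)\le\kappa\,\lambda^{p-1}h_\theta(\lambda)$ for all $\lambda\ge0$ and $\theta>0$.
\end{enumerate}
\end{lemm}
\begin{proof}
Write $g=\gamma_p(t)$. Maximizing $(\lambda-\theta)/\lambda^p$ over $\lambda$ shows that
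\begin{equation}\label{Eq: cp}
 \theta^{p-1}(\lambda-\theta)\le c_p\lambda^p ,
\end{equation}
with equality at $\lambda=p\theta/(p-1)$ if $p\ge2$.

(a) The inequality $x^p+tx\le g(x^p+t)$ is equivalent to $t(x-g)\le(g-1)x^p$. By (\ref{Eq: gamma}), $g-1=c_ptg^{1-p}$. So the inequality and its equality case follow from (\ref{Eq: cp}) with $(\lambda,\theta)=(x,g)$. For $p=1$, let $x\to\infty$.

(b) The function $f(\eta)=\eta^p-\eta^{p-1}$ is convex on $[1,\infty)$, with $f(1)=0$ and $f'(1)=1$. Set
\[
 \kappa=f'(g)\ge1,\qquad a=g-f(g)/\kappa,\qquad b=c_p/\kappa .
\]
Then $0<b\le1$, and $a+bt=g$ because $f(g)=c_pt$. The tangent to $f$ at $g$ gives
\begin{equation}\label{Eq: tangent}
 f(\eta)\ge\kappa(\eta-a)
\end{equation}
for $\eta\ge1$. Taking $\eta=1$ shows that $a\ge1$. Inequality (\ref{Eq: tangent}) also holds for $0<\eta<1$, since there $f(\eta)\ge\eta-1\ge\kappa(\eta-1)\ge\kappa(\eta-a)$.

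For $\lambda>0$, put $\eta=\theta/\lambda$ in (\ref{Eq: tangent}) and multiply by $-\lambda^p$. This gives
\[
 \theta^{p-1}(\lambda-\theta)\le\kappa\lambda^{p-1}(a\lambda-\theta),
\]
which extends to $\lambda=0$ by continuity. The other branch of the minimum is (\ref{Eq: cp}).
\end{proof}

From now on, $a$, $b$ and $h_\theta$ are those of Lemma~\ref{Lemm: scalar}(b), and $R$ is the matrix of Lemma~\ref{Lemm: residual}. As in \cite{Lib16}, we examine the vectors that are orthogonal to the iterate.

\begin{lemm}\label{Lemm: core}
For every $\theta>0$, there is a subspace $\WC_\theta$ of dimension $\nu(R,\theta)$ that is orthogonal to $\range(A(\IC))$ and on which $h_\theta(S)$ is positive definite.
\end{lemm}
\begin{proof}
Let $\mathcal Y$ be the span of the eigenvectors of $R$ with eigenvalues greater than $\theta$. Every nonzero $y\in\mathcal Y$ satisfies $Py=0$ and $y^\top(S-\theta I)y>0$. The vector $w=S^{(p-1)/2}y$ is therefore orthogonal to $\range(A(\IC))$. By Lemma~\ref{Lemm: scalar}(b),
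\[
 \kappa\,w^\top h_\theta(S)w=\kappa\,y^\top S^{p-1}h_\theta(S)y\ge\theta^{p-1}y^\top(S-\theta I)y>0 .
\]
In particular $w\ne0$, so $\WC_\theta=S^{(p-1)/2}\mathcal Y$ has the same dimension as $\mathcal Y$.
\end{proof}

The following setting covers both the exact and the sketched subspace. Let $[U_1,U_2]$ be a $d\times d$ orthogonal matrix, where $U_1$ has $k$ columns. Let $Z$ have $k$ orthonormal rows, with a row space that contains that of $U_1^\top A$. Suppose that $Z(\IC)$ is nonsingular, and define $E$ and $X$ by (\ref{Eq: E and X}). Put
\[
 S_1=U_1^\top SU_1,\qquad S_2=U_2^\top SU_2,\qquad N=U_2^\top XX^\top U_2 ,
\]
and write $w_i=U_i^\top w$ for $w\in\Real^d$. The choice of $Z$ gives $U_1^\top E=0$ and $U_1^\top X=0$. Hence $\|E\|_F^2\le\tr S_2$, and $N$ has the same nonzero eigenvalues as $XX^\top$.

\begin{lemm}\label{Lemm: orth}
If $w$ is orthogonal to $\range(A(\IC))$, then
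\[
 w^\top Sw\le w_2^\top(S_2+N)w_2\qquad\mbox{and}\qquad w_1^\top S_1w_1\le w_2^\top(4S_2+2N)w_2 .
\]
\end{lemm}
\begin{proof}
By (\ref{Eq: E and X}), $A(\IC)=(AZ^\top+X)Z(\IC)$. Thus $ZA^\top w=-X^\top w$, and
\[
 w^\top Sw=\|E^\top w\|_2^2+\|ZA^\top w\|_2^2=\|E^\top w\|_2^2+\|X^\top w\|_2^2 .
\]
Here $E^\top w=(I-Z^\top Z)A^\top U_2w_2$ and $X^\top w=X^\top U_2w_2$, which proves the first inequality. The second follows from the first and from
\[
 w_1^\top S_1w_1=\|A^\top w-A^\top U_2w_2\|_2^2\le2w^\top Sw+2w_2^\top S_2w_2 . \qedhere
\]
\end{proof}

\subsection{Properties of the Columns Chosen from the SVD}

The next proposition holds for any index set with $V_k^\top(\IC)$ nonsingular. For $p=1$, it is the deterministic bound in Theorem~9.1 of \cite{HMT11}.

\begin{prop}\label{Prop: upper}
Let $Z=V_k^\top$, and suppose that $Z(\IC)$ is nonsingular. Let $\|\cdot\|$ be the Frobenius norm or the $L_2$ norm. If $\|X\|^2\le t\|A-A_k\|^2$, then
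\[
 \|A-\Bp\|^2\le\gamma_p(t)\,\|A-A_k\|^2\quad\mbox{for all }p\ge1 .
\]
\end{prop}
\begin{proof}
Take $U_1=U_k$, so that $S=U_1S_1U_1^\top+U_2S_2U_2^\top$. For every $\theta>0$,
\[
 \bigl(\theta I-(a-b)S\bigr)_+\succeq U_2\bigl(\theta I-(a-b)S_2\bigr)U_2^\top .
\]
By (\ref{Eq: h}) and Lemma~\ref{Lemm: orth}, every nonzero $w\in\WC_\theta$ satisfies
\[
 0<w^\top h_\theta(S)w\le w_2^\top(aS_2+bN-\theta I)w_2 .
\]
So $w\mapsto w_2$ is injective on $\WC_\theta$, and Lemma~\ref{Lemm: count}(a) gives $\nu(R,\theta)\le\nu(aS_2+bN,\theta)$. Since $\theta>0$ is arbitrary,
\[
 \tr R\le a\tr S_2+b\tr N\qquad\mbox{and}\qquad\|R\|_2\le a\|S_2\|_2+b\|N\|_2 .
\]
In either norm, this reads $\|A-\Bp\|^2\le a\|A-A_k\|^2+b\|X\|^2$. Now use $a+bt=\gamma_p(t)$.
\end{proof}

Matrices with two distinct singular values give the matching lower bounds.

\begin{prop}\label{Prop: lower}
Let $Z\in\Real^{k\times m}$ satisfy $ZZ^\top=I$, where $m>k$. Let $A=I+(\sqrt x-1)Z^\top Z$ with $x\ge1$. If $\sigma_{\min}(Z(\IC))^2\le1/(1+t)$ with $t\ge0$, then
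\[
 \|A-\Bp\|_2^2\ge\frac{x^p+tx}{x^p+t}.
\]
\end{prop}
\begin{proof}
Let $\IC^c$ be the complement of $\IC$. From $ZZ^\top=I$, we get
\begin{equation}\label{Eq: complement}
 \|Z(\IC^c)\|_2^2=1-\sigma_{\min}(Z(\IC))^2 .
\end{equation}
Hence some unit vector $z$ that vanishes on $\IC$ has $s=\|Zz\|_2^2\ge t/(1+t)$. Since $A=S^{1/2}$, the vector $y=A^{-p}z$ is orthogonal to the columns of $S^{(p-1)/2}A(\IC)$. Therefore
\[
 \|R\|_2\ge\frac{y^\top Sy}{y^\top y}=\frac{sx^{1-p}+1-s}{sx^{-p}+1-s}.
\]
The right side is nondecreasing in $s$, and at $s=t/(1+t)$ it equals the stated bound.
\end{proof}

\begin{proof}[{\bf (Proof of Theorem~\ref{Theo: main})}]
For $Z=V_k^\top$, we have $E=A-A_k$. Part (a) follows from Lemma~\ref{Lemm: ratio}(a) and Proposition~\ref{Prop: upper} with $t=k$.

For (b), let $m=k+1$, and let the rows of $Z$ be an orthonormal basis of the complement of $e$. Every column of $Z$ has squared norm $k/(k+1)$. By (\ref{Eq: complement}), $\sigma_{\min}(Z(\IC))^2=1/(k+1)$ for every $\IC$. The matrix of Proposition~\ref{Prop: lower} has $\tau=1$, and every $\IC$ gives
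\[
 \|A-\Bp\|_F^2\ge\frac{x^p+kx}{x^p+k}.
\]
Choose $x$ according to Lemma~\ref{Lemm: scalar}(a).
\end{proof}

\begin{proof}[{\bf (Proof of Theorem~\ref{Theo: spectral})}]
Write $t=t_{m,k}$. Given $A$, let $Z=V_k^\top$, and choose $\IC$ with $\|Z(\IC)^{-1}\|_2^2\le1+t$. Let $\Omega=[e_i:i\in\IC]$ and $T=(I-Z^\top Z)\Omega Z(\IC)^{-1}$. Then
\[
 X=ET,\qquad T^\top T=Z(\IC)^{-\top}Z(\IC)^{-1}-I .
\]
So $\|X\|_2^2\le t\sigma_{k+1}^2$, and Proposition~\ref{Prop: upper} gives $\rho_p(m,k)\le\gamma_p(t)$.

Conversely, take a matrix $Z$ that attains the minimum in the definition of $t_{m,k}$. Proposition~\ref{Prop: lower} then applies to every $\IC$, and its matrix has $\sigma_{k+1}=1$. Lemma~\ref{Lemm: scalar}(a) gives $\rho_p(m,k)\ge\gamma_p(t)$. The last claim follows from $\gamma_1(t)=1+t$.
\end{proof}

\subsection{Properties of the Columns Chosen by Algorithm~\ref{Alg: fast}}

When $U_1$ comes from a sketch, $S$ is no longer block diagonal in the basis $[U_1,U_2]$. We also have no guarantee that $V_k^\top(\IC)$ is nonsingular, so Proposition~\ref{Prop: upper} is not available. We apply a perturbation argument to $h_\theta(S)$ instead. After a small relative change of $\theta$, the error is of second order.

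\begin{lemm}\label{Lemm: perturb}
Let $G,H\succeq0$, $\theta>0$ and $0<\delta<1$. Then
\[
 (\theta I-G)_+\succeq\bigl((1-\delta)\theta I-H\bigr)_+-\frac{4\|G-H\|_2^2}{\delta^3\theta}\,I .
\]
\end{lemm}
\begin{proof}
Let $J$ be the spectral projection of $G$ for $[0,\theta]$, and let $\Pi$ be that of $H$ for $[0,(1-\delta)\theta]$. Put $K=(I-J)\Pi$ and $\beta=\|G-H\|_2$. We first bound $K$ by the argument of Davis and Kahan \cite{DK70}. We have $GK-KH=(I-J)(G-H)\Pi$, while $\|GK\|_2\ge\theta\|K\|_2$ and $\|KH\|_2\le(1-\delta)\theta\|K\|_2$. Thus $\|K\|_2\le\beta/(\delta\theta)$.

Let $F=(\theta I-G)_+=J(\theta I-G)$. Then
\[
 F\Pi-(\theta I-H)\Pi=J(H-G)\Pi-K(\theta I-H)\Pi .
\]
Since $\|(\theta I-H)\Pi\|_2\le\theta$, the right side has norm at most $\eta=2\beta/\delta$.

Given $w$, let $z=\Pi w$. Note that $\|2w-z\|_2\le2\|w\|_2$ and $(w-z)^\top F(w-z)\ge0$. Consequently,
\begin{align*}
 w^\top Fw&\ge(2w-z)^\top Fz\\
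 &\ge z^\top(\theta I-H)z-2\eta\|w\|_2\|z\|_2\\
 &\ge z^\top\bigl((1-\delta)\theta I-H\bigr)z-\frac{\eta^2}{\delta\theta}\|w\|_2^2 .
\end{align*}
The first term in the last line equals $w^\top((1-\delta)\theta I-H)_+w$.
\end{proof}

\begin{prop}\label{Prop: robust}
In the setting of Lemma~\ref{Lemm: orth}, suppose that $\|U_2^\top SU_1\|_2\le\Delta$ with $\Delta>0$. Let $0<\delta\le1/4$ and $\theta_0=2a\Delta/\delta^2$. Then
\[
 \|A-\Bp\|_F^2\le\frac{(1+8\delta)a\tr S_2+b\tr N}{1-3\delta}+k\theta_0+(4a\theta_0^2)^{1/3}\tr N^{1/3}.
\]
\end{prop}
\begin{proof}
Let $M=(1+8\delta)aS_2+bN$. We bound $\nu(R,\theta)$ for large and small $\theta$, and then integrate.

Suppose first that $\theta\ge\theta_0$. Put
\[
 \mu=\frac{4a^2\Delta^2}{\delta^3\theta}=\frac{\delta\theta_0^2}{\theta}\le\delta\theta .
\]
The matrix $S_0=U_1S_1U_1^\top+U_2S_2U_2^\top$ satisfies $\|S-S_0\|_2\le\Delta$. Apply Lemma~\ref{Lemm: perturb} with $G=(a-b)S$ and $H=(a-b)S_0$. By (\ref{Eq: h}),
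\[
 h_\theta(S)\preceq bS+\psi(S_0),\qquad\mbox{where}\quad\psi(\lambda)=\mu-\bigl((1-\delta)\theta-(a-b)\lambda\bigr)_+ .
\]
For $\lambda\ge0$, we have the two bounds
\[
 \psi(\lambda)\le(a-b)\lambda-(1-2\delta)\theta\qquad\mbox{and}\qquad\psi(\lambda)\le\frac{2a\mu}{\theta}\,\lambda .
\]
The first holds because $\mu\le\delta\theta$. For the second, if $a\lambda\le\theta/2$, then the first bound gives $\psi(\lambda)\le0$. Otherwise $\psi(\lambda)\le\mu\le2a\mu\lambda/\theta$.

Use the first bound on $S_2$ and the second on $S_1$. By Lemma~\ref{Lemm: orth}, every nonzero $w\in\WC_\theta$ satisfies
\begin{align*}
 0<w^\top h_\theta(S)w
 &\le b\,w^\top Sw+w_2^\top\bigl((a-b)S_2-(1-2\delta)\theta I\bigr)w_2+\frac{2a\mu}{\theta}\,w_1^\top S_1w_1\\
 &\le w_2^\top\Bigl(M+\frac{4a\mu}{\theta}N-(1-2\delta)\theta I\Bigr)w_2 .
\end{align*}
As before, $w\mapsto w_2$ is injective on $\WC_\theta$. Split $(1-2\delta)\theta$ into $(1-3\delta)\theta$ and $\delta\theta$. Lemma~\ref{Lemm: count}(a) and (b) give
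\begin{equation}\label{Eq: large}
 \nu(R,\theta)\le\nu\bigl(M,(1-3\delta)\theta\bigr)+\nu\bigl(4a\theta_0^2N,\ \theta^3\bigr).
\end{equation}

Now suppose that $0<\theta<\theta_0$. Lemma~\ref{Lemm: count}(c) and $S_2\preceq M$ give
\begin{equation}\label{Eq: small}
 \nu(R,\theta)\le\nu(S,\theta)\le k+\nu(S_2,\theta)\le k+\nu\bigl(M,(1-3\delta)\theta\bigr).
\end{equation}
Integrate (\ref{Eq: large}) over $[\theta_0,\infty)$ and (\ref{Eq: small}) over $(0,\theta_0)$. The claim follows from Lemma~\ref{Lemm: count}(d) and Lemma~\ref{Lemm: residual}.
\end{proof}

\begin{proof}[{\bf (Proof of Theorem~\ref{Theo: fast})}]
The cost was found in Section~\ref{Subsec: cost}. Fix $p$, and take $a$ and $b$ from Lemma~\ref{Lemm: scalar}(b) with $t=k$. Then $a\le a+bk=\gamma_p(k)$.

Let $\Delta=\delta^4\tau/k$. In both branches of Step 1, we have $0\preceq S-CC^\top\preceq\Delta I$. Since $U_2^\top CC^\top U_1=0$, it follows that $\|U_2^\top SU_1\|_2\le\Delta$. Moreover,
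\[
 \tr S_1\ge\tr(U_1^\top CC^\top U_1)\ge\sum_{i\le k}(\sigma_i^2-\Delta).
\]
Hence $\|E\|_F^2\le\tr S_2\le(1+\delta^4)\tau\le2\tau$. Lemma~\ref{Lemm: ratio} now gives
\[
 \tr N\le k(1+\delta^4)\tau,\qquad\tr N^{1/3}\le3(4k^2\tau)^{1/3}.
\]
Insert these bounds and $\theta_0=2a\delta^2\tau/k$ into Proposition~\ref{Prop: robust}. The powers of $k$ in the last two terms cancel, and we obtain
\[
 \|A-\Bp\|_F^2\le\gamma_p(k)\,\tau\left(\frac{(1+8\delta)(1+\delta^4)}{1-3\delta}+2\delta^2+12\delta^{4/3}\right).
\]
For $\delta\le1/20$, the three terms in parentheses are at most $1+13\delta$, $\delta$ and $5\delta$. Their sum is less than $1+20\delta=1+\epsilon$. The set $\IC$ does not depend on $p$, so the bound holds for all $p$.
\end{proof}

\section{Summary and Future Research}\label{Sec: summary}

We have determined the worst-case accuracy of subspace iteration from the best $k$ columns of a matrix. The sharp factor for the squared Frobenius error is $\gamma_p(k)$, and one column set achieves it for every $p$. Algorithm~\ref{Alg: fast} comes within $1+\epsilon$ of it in $O(dmk/\epsilon^4)$ operations. The following questions remain open.

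\begin{itemize}
\item Theorem~\ref{Theo: spectral} gives the $L_2$ factor in terms of $t_{m,k}$, whose value we have not determined. Any improved bound on $t_{m,k}$ carries over to every $p$.
\item For a prescribed $q\ge1$, can the exact factor $\gamma_{2q+1}(k)$ be attained deterministically in $O(dmkq)$ operations? It would also be useful to learn how large the sketch needs to be in practice.
\item The scheme of \cite{MT18} keeps only the last iterate. Suppose that one keeps both $A(\IC)$ and $AA^\top A(\IC)$, and takes the best rank-$k$ approximation in their joint span. Is the sharp factor then bounded independently of $k$?
\end{itemize}

\appendix
\section*{Appendix\quad Proof of Lemma~\ref{Lemm: ratio}}

We follow the proof of Theorem~1 in \cite{Osi23}. Let $j_i$, $x_i$ and $v_i$ be the quantities chosen in round $i$. Let $D_i$ and $W_i$ be the matrices after that round, with $D_0=E$ and $W_0=Z$, and put $\Pi_i=W_i^\top W_i$.

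Step 3 gives $\Pi_i=\Pi_{i-1}-v_iv_i^\top$. By induction, $\Pi_{i-1}$ is an orthogonal projection of rank $k-i+1$, and $v_i=\Pi_{i-1}e_{j_i}/\|\Pi_{i-1}e_{j_i}\|_2$ is a unit vector in its range. So $v_1,\ldots,v_k$ form an orthonormal basis of the row space of $Z$. In particular, $Ev_i=0$ for all $i$.

Since $D_i=E-\sum_{l\le i}x_lv_l^\top$, we get
\[
 \|D_i\|_F^2=\|D_{i-1}\|_F^2+\|x_i\|_2^2 .
\]
The smallest of the squared ratios in Step 2 is at most the ratio of the sums, so
\[
 \|x_i\|_2^2\le\frac{\|D_{i-1}\|_F^2}{\|W_{i-1}\|_F^2}=\frac{\|D_{i-1}\|_F^2}{k-i+1}.
\]
Induction on $i$ yields
\begin{equation}\label{Eq: xi}
 \|D_i\|_F^2\le\frac{k+1}{k+1-i}\|E\|_F^2,\qquad\|x_i\|_2^2\le\frac{(k+1)\|E\|_F^2}{(k+1-i)(k+2-i)} .
\end{equation}

Round $i$ makes column $j_i$ of both $D$ and $W$ zero, and later rounds keep it zero. The matrix $(v_l^\top e_{j_i})_{l,i}$ is therefore triangular with a positive diagonal, so $Z(\IC)$ is nonsingular. From $D_k(\IC)=0$ and $v_l^\top=(Zv_l)^\top Z$, we obtain $X=\sum_lx_l(Zv_l)^\top$. The vectors $Zv_l$ are orthonormal, and hence $XX^\top=\sum_lx_lx_l^\top$. Summing the second bound in (\ref{Eq: xi}) over $i$ proves (a).

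For (b), let $\Gamma$ be the Gram matrix of $x_1,\ldots,x_k$. It has the same nonzero eigenvalues as $XX^\top$, and Jensen's inequality gives $(\Gamma^{1/3})_{ii}\le(\Gamma_{ii})^{1/3}$. By (\ref{Eq: xi}),
\[
 \tr\bigl((XX^\top)^{1/3}\bigr)\le\sum_{i=1}^k\|x_i\|_2^{2/3}\le\bigl(2k\|E\|_F^2\bigr)^{1/3}\sum_{s=1}^ks^{-2/3}\le3\bigl(2k^2\|E\|_F^2\bigr)^{1/3}.
\]
This proves (b). \qed

\end{document}
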